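# Coupling Times for the Alternating Gibbs Sampler over Random Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating Gibbs sampler is classically analyzed by coupling two copies of it, one sweep or $k$ sweeps at a time. We determine how well the best such coupling performs over a Restricted Boltzmann Machine with $n$ visible units, $\Theta(n)$ hidden units and independent $\mathcal N(0,\beta^2/n)$ weights. Up to a factor $O(\log\log n)$, it meets after $\exp(n\beta^{8k}e^{O(k)})$ steps. Thus every Markovian coupling takes exponential time at every fixed temperature, even when the sampler mixes in $O(\log n)$ sweeps. As $\beta\to0$, the number of sweeps that must be coupled at once is asymptotically half the mixing time.

## 1. Introduction

Boltzmann machines are Markov random fields that serve as generative models, and both training and using them require samples. When the underlying graph is bipartite, the standard sampler redraws its two sides in turn. This is the *alternating Gibbs sampler*.

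Tosh (2016) bounded its mixing rate with a Markovian coupling, in which two copies advance together so that a semimetric between them shrinks. His theorem leaves the semimetric and the coupling free. With Hamming distance it covers weight matrices satisfying $\|W\|_1\|W^T\|_1<4$, where $\|\cdot\|_1$ is the largest absolute column sum. For a dense matrix this means weights of order $1/n$, whereas random initialization typically uses weights of order $1/\sqrt n$.

Could a better semimetric, a better coupling, or a coupling of several sweeps at once reach this scale? The question concerns algorithms as well as proofs. Coupling from the past (Propp & Wilson, 1996), unbiased Markov chain Monte Carlo (Jacob et al., 2020) and unbiased contrastive divergence (Qiu et al., 2020) all run a Markovian coupling until it meets.

We answer the question for random weights, with upper and lower bounds on the optimal meeting time for every number of sweeps.

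### 1.1. Random Restricted Boltzmann Machines

A Restricted Boltzmann Machine (RBM) is a distribution
$$\pi(v,h)\propto\exp(a^Tv+b^Th+v^TWh),\qquad v\in\{0,1\}^n,\ h\in\{0,1\}^m.$$
Let $\sigma(u)=1/(1+e^{-u})$, applied to vectors coordinatewise. A *sweep* draws independent hidden bits with means $\sigma(b+W^Tv)$, and then independent visible bits with means $\sigma(a+Wh)$. Write $Q$ for its transition matrix, and set
$$\tau_{mix}=\min\{t:\max_x\|Q^t(x,\cdot)-\pi\|_{TV}\le1/4\}.$$

Fix $L\ge1$. A *random RBM* has $n/L\le m\le Ln$, deterministic biases in $[-L,L]$, and independent weights $W_{ij}\sim\mathcal N(0,\beta^2/n)$. The inverse temperature $\beta\in(0,L]$ may depend on $n$.

The *optimal $k$-sweep coupling time* $T_k$ is the least $t$ for which some Markovian coupling $(X_t,Y_t)$ of $Q^k$ satisfies $\Pr(X_t\ne Y_t)\le1/4$ from every initial pair. The coupling may depend on $W$ in any way and need not be efficiently computable. Within a block of $k$ sweeps it is unrestricted.

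### 1.2. High-level Overview

**Theorem 1.** *There are $c,C>0$, depending only on $L$, with the following property. For large $n$, with probability at least $1-e^{-n}$, a random RBM satisfies*
$$\tfrac38\exp\big((c\beta)^{8k}n\big)\ \le\ T_k\ \le\ C(\log\log n)\exp\big((C\beta)^{8k}n\big)$$
*for all $k\ge1$. If $C\beta<1$, it also satisfies*
$$\frac{\log(n/2)}{4\log(1/(c\beta))}\ \le\ \tau_{mix}\ \le\ 2+\frac{\log n}{4\log(1/(C\beta))}.$$

**Corollary 2.** *With the same probability, the following hold.*

*(a) For any fixed $\beta>0$ and $k\ge1$, $T_k=e^{\Theta(n)}$.*

*(b) $T_1$ is polynomial in $n$ if and only if $\beta=O((\log n/n)^{1/8})$.*

*(c) Let $0<\epsilon<1/2$, let $\beta$ be a sufficiently small constant depending on $\epsilon$ and $L$, and let $n$ be large. Then*
$$T_k\ge\exp(n^\epsilon)\ \text{ for }k\le(\tfrac12-\epsilon)\tau_{mix},\qquad T_k=O(\log\log n)\ \text{ for }k\ge(\tfrac12+\epsilon)\tau_{mix}.$$

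*Proof.* Parts (a) and (b) are immediate. For (c), the exponents $(c\beta)^{8k}n$ and $(C\beta)^{8k}n$ decrease in $k$. At $k=u\tau_{mix}$ with $u\le1$, both have the form $n^{1-2u+O(1/\log(1/\beta))+o(1)}$. □

The factor one half has a simple source. If two configurations differ in $d$ places, then after $k$ sweeps their means are at Euclidean distance about $\beta^{2k}\sqrt d$. Mixing therefore occurs when $\beta^{4k}n\approx1$. But the difference of means is spread over many coordinates, so any coupling must create about $\beta^{2k}\sqrt{nd}$ disagreements. The distance stalls at $d\approx\beta^{4k}n$, where the squared distance between the next means is $\beta^{8k}n$.

Section 3 shows that each half of a sweep smooths functions. Section 4 uses this to construct couplings. Section 5 proves the lower bounds, and adds a one-step analogue for the Sherrington–Kirkpatrick model. Section 6 gives consequences and open questions.

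### 1.3. Related Work

The closest earlier result is due to Kumar and Ramesh (2001). They constructed graphs on which the Jerrum–Sinclair chain for matchings mixes in polynomial time, while every Markovian coupling takes exponential time. Burdzy and Kendall (2000) gave chains for which no Markovian coupling attains the spectral gap. Multi-step and non-Markovian couplings have been developed to overcome the limits of one-step arguments (Czumaj et al., 1999; Hayes & Vigoda, 2003). Theorem 1 concerns typical instances and every block length. We know of no earlier result that locates the block length at which such an exponential barrier disappears.

Physicists study the failure of particular couplings as *damage spreading* (Derrida & Weisbuch, 1987; Bernard et al., 2010). Square-root growth of a small disagreement is familiar in random binary networks (van Vreeswijk & Sompolinsky, 1998). Here it must be proved for all pairs of states, after many sweeps, and against all couplings.

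Mixing bounds for RBMs have been obtained for equal weights (Kwon et al., 2024) and positive weights (Feng et al., 2026). Spectral conditions handle signed interactions (Eldan et al., 2022; Wang, 2026). In particular, Guo et al. (2026), combined with Guo et al. (2018), gives polynomial mixing for random RBMs when $\beta(1+\sqrt{m/n})$ is at most a constant less than $4$. By Corollary 2(a), no Markovian coupling certifies this at any fixed $\beta>0$.

## 2. Preliminaries and Notation

Unless stated otherwise, constants depend only on $L$, and $n$ is large in terms of $L$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $d(x,y)$ for Hamming distance, $x^i$ for $x$ with bit $i$ flipped, and $\Pi_V$ for the orthogonal projection onto $V$.

### 2.1. Couplings

A *Markovian coupling* of $Q^k$ is a Markov chain on pairs whose transition from $(x,y)$ has marginals $Q^k(x,\cdot)$ and $Q^k(y,\cdot)$.

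A sweep reads only the visible units, which form a Markov chain with transition matrix $K$. Every coupling of two rows of $Q^k$ projects to a coupling of the corresponding rows of $K^k$. Conversely, every coupling of those rows of $K^k$ lifts to $Q^k$, by drawing the hidden units from their conditional laws.

### 2.2. Product Measures

For functions $F$ and $f>0$ on a discrete cube, define
$$\|\nabla F\|^2=\max_x\sum_i(F(x)-F(x^i))^2,\qquad \Gamma f(x)=\sum_i\big(\log f(x)-\log f(x^i)\big)_+^2,$$
and $\mathrm{Ent}_\nu f=\mathbb E_\nu[f\log f]-\mathbb E_\nu f\log\mathbb E_\nu f$.

Part (a) below is in Chapter 6 of Boucheron et al. (2013). Part (b) is due to Marton (1996); see also Samson (2000).

**Lemma 3.** *Let $\nu$ be a product measure with full support.*

*(a) $\mathrm{Ent}_\nu f\le\frac12\mathbb E_\nu[f\,\Gamma f]$. Consequently, $\log\mathbb E_\nu e^{F-\mathbb E_\nu F}\le\frac12\|\nabla F\|^2$ and $\mathrm{Var}_\nu F\le\|\nabla F\|^2$.*

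*(b) For every distribution $\rho$, there is a coupling of $H\sim\nu$ and $H'\sim\rho$ such that $\mathbb E\sum_j\Pr(H_j\ne H_j'\mid H)^2\le2\,\mathrm{KL}(\rho\|\nu)$.*

### 2.3. Gaussian Matrices

Put $C_0=3+\sqrt L$ and $\omega=C_0\beta$. The standard norm bound for Gaussian matrices (Vershynin, 2018) gives
$$\|W\|\le\omega \tag{1}$$
with probability at least $1-e^{-2n}$.

We also use the conditioning principle of Bolthausen (2014); see also Bayati and Montanari (2011).

**Lemma 4.** *Let $A$ have i.i.d. centered Gaussian entries. Suppose finitely many products $Au$ or $A^Tu$ are revealed in turn. Each $u$ is a function of earlier answers and of randomness independent of $A$. Let $U$ and $V$ be the spans of the vectors multiplied by $A$ and by $A^T$, respectively.*

*Given the transcript, $A-\Pi_{V^\perp}A\Pi_{U^\perp}$ is determined, and $\Pi_{V^\perp}A\Pi_{U^\perp}$ has the law of $\Pi_{V^\perp}\tilde A\Pi_{U^\perp}$ for an independent copy $\tilde A$.*

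## 3. Half-sweeps

In this section and the next, $W$ is any matrix satisfying (1). Define
$$\eta=2\omega^2e^{\omega^2/4}=\Theta(\beta^2).$$

Unroll the sampler as a sequence of layers $Z_0,Z_1,\dots$, visible at even times and hidden at odd times. Each transition is a *half-sweep* $P$. The law $P(x,\cdot)$ is a product measure with means $\sigma(\theta)$, where the *field* $\theta$ is a bias vector plus $Ax$, and $A$ is $W$ or $W^T$.

The next lemma is a discrete counterpart of the reverse logarithmic Sobolev inequality for diffusions (Bakry et al., 2014). Proofs omitted from the main text are in the appendix.

**Lemma 5.** *For every half-sweep $P$, every $f>0$ and every $x$,*
$$Pf(x)\,\Gamma(Pf)(x)\le\eta\,\mathrm{Ent}_{P(x,\cdot)}f.$$

It yields concentration for every layer, at any temperature.

**Lemma 6.** *Suppose $Z_1$ has a product law with full support, and put $\kappa_t=1+\eta+\dots+\eta^{t-1}\le(1+\eta)^t$. For every $F$,*
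$$\log\mathbb E\,e^{F(Z_t)-\mathbb EF(Z_t)}\le\tfrac12\kappa_t\|\nabla F\|^2.$$
*In particular, $u^TZ_t$ is subgaussian with variance proxy $\kappa_t\|u\|^2$.*

## 4. Upper Bounds

We follow the plan of Tosh's Lemma 10, which is related to the one-shot coupling of Roberts and Rosenthal (2002): first bring the copies close, then gamble on their meeting. The next lemma supplies both ingredients for blocks of $k$ sweeps.

**Lemma 7.** *Suppose $\eta\le1/2$, and let $\Delta=\eta^k\sqrt{d(x,y)}$.*

*(a) Some coupling $(X,Y)$ of $K^k(x,\cdot)$ and $K^k(y,\cdot)$ has $\mathbb E\,d(X,Y)\le\Delta\sqrt n$.*

*(b) $\|K^k(x,\cdot)-K^k(y,\cdot)\|_{TV}\le\min\{\Delta/4,\ 1-\frac14e^{-\Delta^2/8}\}$.*

**Theorem 8.** *The upper bounds of Theorem 1 hold for every $W$ satisfying (1).*

*Proof.* Choose $C$ with $\eta\le(C\beta)^2/2$. Suppose first that $\eta\le1/2$, and put $D=\max\{1,\eta^{2k}n\}$. When the visible distance exceeds $4D$, use the coupling of Lemma 7(a). Otherwise use a maximal coupling. Once the visible units agree, move the copies together.

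If the first coupling were used at every step, Jensen's inequality would give $\mathbb Ed_{t+1}\le\sqrt{D\,\mathbb Ed_t}$ for the distance $d_t$. Then $\mathbb Ed_t\le Dn^{2^{-t}}$, which is at most $2D$ at $t_0=\lceil\log_2\log_2n\rceil$. By Markov's inequality, our coupling reaches distance at most $4D$ within $t_0$ steps with probability at least $1/2$.

At that point $\Delta^2\le1+4\eta^{4k}n$. By Lemma 7(b), from any pair the visible units agree within $t_0+1$ steps with probability at least $\frac1{10}\exp(-\eta^{4k}n)$. Repetition gives the bound on $T_k$.

Lemma 7(b) also gives $\tau_{mix}\le k+1$ whenever $\eta^k\sqrt n\le1$. This is the bound on $\tau_{mix}$.

If $\eta>1/2$, then $\beta$ is bounded below. Every visible field has $\ell_1$ norm $O(n)$, so all entries of $K^k$ are at least $e^{-O(n)}$. A maximal coupling gives $T_k\le e^{O(n)}$, which suffices after increasing $C$. □

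## 5. Lower Bounds

### 5.1. Persistence of Disagreements

Let $\mu_t(x)=\mathbb E[Z_t\mid Z_0=x,W]$. The next theorem matches Lemma 7(a) up to a factor $e^{O(k)}$. It has to hold for all pairs, since a coupling may steer toward whichever pairs favor it.

**Theorem 9.** *There is $c_0\in(0,\frac1{2L}]$ such that, with probability at least $1-e^{-n}$, a random RBM satisfies (1) and has the following property. For all $k\ge1$ and all $x,y$ with $(c_0\beta)^{2k}\sqrt{d(x,y)}\ge1$,*
$$\|\mu_{2k}(x)-\mu_{2k}(y)\|_1\ \ge\ (c_0\beta)^{2k}\sqrt{n\,d(x,y)}.$$

The difficulty is that $\mu_t$ obeys no closed recursion and depends on all of $W$. We replace it by the average of many simulated runs. A small multiple of $n/k$ runs is enough to estimate $\mu_t$, yet these runs examine $W$ in only a small fraction of all directions. The unexamined part of $W$ then spreads the difference anew at each half-sweep.

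Fix $x,y$ and $k\le\log_2n$. For a small constant $\varepsilon$, let
$$N=\lfloor\varepsilon^2n/(32Lk)\rfloor.$$
Given $W$, run $N$ copies $X^\ell_t$ from $x$ and $N$ copies $Y^\ell_t$ from $y$, all independent, for $2k$ half-sweeps. Write $\bar X_t,\bar Y_t$ for their averages, $\theta_t^\ell$ for the field from which $Y_t^\ell$ is drawn, and $p_t\in\{n,m\}$ for the size of layer $t$. Define
$$U_t=\mathrm{span}\Big(\{X_t^\ell\}_\ell\cup\{X_{t'}^\ell,Y_{t'}^\ell:\ \ell\le N,\ t'<t,\ t'\equiv t\bmod2\}\Big),\qquad s_t=\mathrm{dist}_2(\bar Y_t,U_t),$$
where $\mathrm{dist}_q$ denotes $\ell_q$ distance. Then
$$\dim U_t\le4Nk\le\varepsilon^2p_t/8. \tag{2}$$

Put $\xi=C_1\sqrt{\kappa_{2k}\,n/N}$. Let $\mathcal E$ be the event that (1) holds and that, for each $1\le t\le2k$, the three $p_t\times N$ matrices with columns
$$X_t^\ell-\mu_t(x),\qquad Y_t^\ell-\mu_t(y),\qquad Y_t^\ell-\sigma(\theta_t^\ell)$$
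have norm at most $\xi\sqrt N$. On $\mathcal E$, the average column of each matrix has norm at most $\xi$.

**Lemma 10.** *For a sufficiently large constant $C_1$, the probability that (1) holds and $\mathcal E$ fails is at most $6ke^{-4n}$.*

**Lemma 11.** *There are constants $\varepsilon,C_2>0$ and $c_1\in(0,1/L]$ such that, for $1\le t\le2k$,*
$$\Pr\Big(\mathcal E\ \text{ and }\ \mathrm{dist}_1(\bar Y_t,U_t)<\sqrt{p_t}\,(c_1\beta s_{t-1}-C_2\xi)\Big)\le2e^{-4n}.$$

*Proof of Theorem 9.* Fix $x,y,k$ as in the statement and put $d=d(x,y)$. Since $c_0\beta\le1/2$, we have $k\le\log_2n$. After exchanging $x$ and $y$ if necessary, at least $d/2$ coordinates have $y_i=1$ and $x_i=0$. Hence $s_0\ge\sqrt{d/2}$.

Set $q_t=(c_1\beta/2)^t\sqrt{d/2}$, which decreases in $t$. We have $\xi\le e^{O(k)}$, while the hypothesis on $d$ gives $q_{2k}\ge(c_1/(2c_0))^{2k}/\sqrt2$. For a small enough constant $c_0$, it follows that $q_{2k}\ge(C_2+4)\xi$.

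Suppose $\mathcal E$ holds and none of the events in Lemma 11 occurs. By induction on $t$,
$$s_t\ \ge\ \frac{\mathrm{dist}_1(\bar Y_t,U_t)}{\sqrt{p_t}}\ \ge\ 2q_t-C_2\xi\ \ge\ q_t.$$
Since $\bar X_{2k}\in U_{2k}$,
$$\|\mu_{2k}(x)-\mu_{2k}(y)\|_1\ge\sqrt n\,(q_{2k}-2\xi)\ge\tfrac12\sqrt n\,q_{2k}\ge(c_0\beta)^{2k}\sqrt{nd},$$
again for small $c_0$.

This conclusion involves only $W$. The probability that (1) holds and the conclusion fails is at most $10ke^{-4n}$. A union bound over the $4^n$ pairs and the values of $k$ completes the proof. □

### 5.2. The Alternating Gibbs Sampler

**Theorem 12.** *There is $c\in(0,c_0]$ for which the following holds on the event of Theorem 9. Put*
$$D_k=\tfrac14(c_0\beta)^{4k}n,\qquad \epsilon_k=2\exp\big(-(c\beta)^{8k}n\big).$$
*If $d(x,y)\ge D_k$, then every coupling $(X,Y)$ of $K^k(x,\cdot)$ and $K^k(y,\cdot)$ satisfies*
$$\Pr\big(d(X,Y)<D_k\big)\le\epsilon_k.$$
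*Moreover, the lower bounds of Theorem 1 hold.*

*Proof.* Write $\delta=(c_0\beta)^{2k}$ and $\kappa=\kappa_{2k}$. Since $\kappa\le e^{O(k)}$, we can choose $c$ so that, for all $k$,
$$(c\beta)^{8k}\le\frac{\delta^4}{128\kappa},\qquad(c\beta)^{4k}\le\frac{\delta^2}{8\kappa}.$$

If $\delta^4n<4$, then $\epsilon_k>1$ and the first claim is trivial. Otherwise $\delta\sqrt{D_k}\ge1$. Theorem 9 then provides $u\in\{-1,1\}^n$ with
$$\mathbb E\,u^TX-\mathbb E\,u^TY\ge\delta\sqrt{nD_k}=2D_k.$$
We always have $u^T(X-Y)\le d(X,Y)$. So if $d(X,Y)<D_k$, either $u^TX$ is at least $D_k/2$ below its mean, or $u^TY$ is at least $D_k/2$ above its mean. Each event involves only one marginal. By Lemma 6, their total probability is at most $2\exp(-D_k^2/(8\kappa n))\le\epsilon_k$.

A Markovian coupling started at distance $n$ therefore meets within $t$ steps with probability at most $t\epsilon_k$. This gives $T_k\ge3/(4\epsilon_k)$.

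For the mixing time, take $d(x,y)=n$ and suppose $(c\beta)^{4k}n\ge2$. Theorem 9 gives a sign vector $u$ for which the two means differ by at least $\delta n$. Thresholding at their midpoint shows that
$$\|K^k(x,\cdot)-K^k(y,\cdot)\|_{TV}\ge1-2e^{-\delta^2n/(8\kappa)}\ge1-2e^{-2}>\tfrac12.$$
Hence $\tau_{mix}>k$. □

Theorems 8 and 12 together prove Theorem 1.

### 5.3. Single-site Updates

For single-site updates, a simpler argument gives a one-step obstruction. We state it for the Sherrington–Kirkpatrick model, $\pi(x)\propto\exp(x^TJx/2)$ on $\{-1,1\}^n$. Here $J$ is symmetric, with zero diagonal and independent $\mathcal N(0,\beta^2/n)$ entries above it. The Gibbs sampler that updates one uniformly random site mixes rapidly for $\beta<1/2$ (Wang, 2026).

**Theorem 13.** *For every fixed $\beta>0$ there is $\delta>0$ such that the following holds with probability at least $1-e^{-n}$ for large $n$. Every Markovian coupling of this sampler, started from a pair $(x,-x)$, satisfies $\Pr(X_t=Y_t)\le4t\,2^{-\delta n}$ for all $t$.*

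## 6. Limits of the Coupling Method

No change of semimetric avoids these lower bounds, however large the ratio between its extreme values.

**Corollary 14.** *Assume the event of Theorem 9. Let $\rho$ be any function on pairs of visible configurations that is zero on the diagonal and positive elsewhere. Suppose that, for all $x,y$, some coupling of $K^k(x,\cdot)$ and $K^k(y,\cdot)$ has $\mathbb E\rho(X,Y)\le\lambda\rho(x,y)$. Then $\lambda\ge1-\epsilon_k$.*

*Proof.* We may assume $\epsilon_k<1$. Iterate these couplings from a pair at distance $n$. By Theorem 12,
$$(1-\epsilon_k)^t\min_{x\ne y}\rho(x,y)\ \le\ \mathbb E\rho(X_t,Y_t)\ \le\ \lambda^t\max_{x,y}\rho(x,y).$$
Take $t$-th roots and let $t\to\infty$. □

At fixed $\beta$, the product of the two contraction constants in Tosh's Theorem 3 is thus at least $1-e^{-\Omega(n)}$ for all semimetrics. Likewise, in every metric the worst-case coarse Ricci curvature of $K$ (Ollivier, 2009) is at most $e^{-\Omega(n)}$.

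Any representation of $Q^k$ by i.i.d. random maps defines a Markovian coupling. So coupling from the past terminates within $t$ maps with probability at most $t\epsilon_k$. The same bound applies to the meeting time in unbiased contrastive divergence whenever its coupled chains start at distance at least $D_k$. Because Theorem 12 concerns a single transition, it also covers couplings that use the whole past, provided each copy has the correct transition law given that past.

Several questions remain.

- We obtain the ratio one half in the limit of small $\beta$. Is it exact at each fixed $\beta$ for which mixing is logarithmic?
- The couplings of Section 4 come from existence arguments. Can they be implemented efficiently?
- Our lower bound does not cover couplings that anticipate the future across block boundaries. How much anticipation do those need?

## Appendix: Proof Details

### Proofs from Section 3

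*Proof of Lemma 5.* Let $\nu=P(x,\cdot)$ and $\rho=f\nu/Pf(x)$, so that $\mathrm{KL}(\rho\|\nu)=\mathrm{Ent}_\nu f/Pf(x)$. Take $(H,H')$ from Lemma 3(b) and put $\zeta=\mathbb E[H'\mid H]-H$. Then $\mathbb E\|\zeta\|^2\le2\,\mathrm{KL}(\rho\|\nu)$.

Flipping $x_i$ changes the field $\theta$ by $w_i=\pm Ae_i$. With $\Lambda(\theta)=\sum_j\log(1+e^{\theta_j})$, the likelihood ratio is
$$R_i(h)=\frac{P(x^i,h)}{P(x,h)}=\exp\big(w_i^Th-\Lambda(\theta+w_i)+\Lambda(\theta)\big).$$
We have $\mathbb E_\nu R_i=1$. Since $\nabla^2\Lambda\preceq I/4$,
$$\mathbb E_\nu R_i^2=\exp\big(\Lambda(\theta+2w_i)-2\Lambda(\theta+w_i)+\Lambda(\theta)\big)\le e^{\omega^2/4}.$$
Apply Jensen's inequality first conditionally on $H$, and then under the probability measure $R_i\nu$:
$$\frac{Pf(x^i)}{Pf(x)}=\mathbb E\,R_i(H')\ \ge\ \mathbb E\big[R_i(H)e^{w_i^T\zeta}\big]\ \ge\ \exp\mathbb E\big[R_i(H)\,w_i^T\zeta\big].$$
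By Cauchy–Schwarz,
$$\Gamma(Pf)(x)\le e^{\omega^2/4}\sum_i\mathbb E(w_i^T\zeta)^2=e^{\omega^2/4}\,\mathbb E\|A^T\zeta\|^2\le\eta\,\mathrm{KL}(\rho\|\nu).\qquad\square$$

*Proof of Lemma 6.* Apply Lemma 5 to $1+zF$ and to $1-zF$, add the results, divide by $z^2$, and let $z\to0$. Since $\mathrm{Ent}(1\pm zF)=\frac12z^2\mathrm{Var}F+o(z^2)$, this gives
$$\sum_i\big(PF(x)-PF(x^i)\big)^2\le\eta\,\mathrm{Var}_{P(x,\cdot)}F.$$
By Lemma 3(a), $\|\nabla PF\|^2\le\eta\|\nabla F\|^2$ and $Pe^F\le\exp(PF+\frac12\|\nabla F\|^2)$. Iterate these inequalities back to $Z_1$, and apply Lemma 3(a) to its law. □

### Proofs from Section 4

*Proof of Lemma 7.* Let $Z_1$ have any product law with full support, and let $\nu_t$ be the law of $Z_t$. We first show by induction that $\mathrm{Ent}_{\nu_t}f\le\mathbb E_{\nu_t}[f\,\Gamma f]$ for all $f>0$.

The case $t=1$ follows from Lemma 3(a). If the inequality holds at $t$, then Lemma 5 gives
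$$\mathrm{Ent}_{\nu_t}(Pf)\le\eta\,\mathbb E_{x\sim\nu_t}\mathrm{Ent}_{P(x,\cdot)}f.$$
The chain rule states that
$$\mathrm{Ent}_{\nu_{t+1}}f=\mathbb E_{x\sim\nu_t}\mathrm{Ent}_{P(x,\cdot)}f+\mathrm{Ent}_{\nu_t}(Pf).$$
With Lemma 3(a), these give the inequality at $t+1$, with constant $(1+\eta)/2\le1$. They also give
$$\mathrm{Ent}_{\nu_t}(Pf)\le\eta\,\mathrm{Ent}_{\nu_{t+1}}f. \tag{3}$$

For $s\in[0,1]$, draw $Z_1$ from the field $b+W^T((1-s)x+sy)$, and let $\rho_s$ be the law of $Z_{2k}$. Thus $\rho_0=K^k(x,\cdot)$ and $\rho_1=K^k(y,\cdot)$. Put $u=W^T(y-x)$ and $F=\mathbb E[f(Z_{2k})\mid Z_1]$. Then
$$\tfrac d{ds}\mathbb E_{\rho_s}f=\mathrm{Cov}(u^TZ_1,F).$$
By Hoeffding's lemma, $u^TZ_1$ has variance proxy $\|u\|^2/4$. The variational formula for entropy therefore bounds the squared covariance by $\frac12\|u\|^2\,\mathbb EF\,\mathrm{Ent}F$. Using $\|u\|^2\le\eta\,d(x,y)/2$ and applying (3) a total of $2k-1$ times, we get
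$$\Big(\tfrac d{ds}\mathbb E_{\rho_s}f\Big)^2\le\frac{\Delta^2}4\,\mathbb E_{\rho_s}f\ \mathrm{Ent}_{\rho_s}f. \tag{4}$$
By continuity, this holds for all $f\ge0$.

For (a), let $G$ be 1-Lipschitz in Hamming distance. Then $\|\nabla G\|^2\le n$, so $\mathrm{Var}_{\rho_s}G\le2n$ by Lemma 6. Taking $f=1+zG$ in (4) and letting $z\to0$ gives $|\frac d{ds}\mathbb E_{\rho_s}G|\le\Delta\sqrt n/2$. Integrate and apply Kantorovich duality.

For (b), assume $\rho_0\ne\rho_1$. Let $S=\{z:\rho_0(z)>\rho_1(z)\}$ and $\varphi(s)=\rho_s(S)\in(0,1)$, so that the total variation distance is $\varphi(0)-\varphi(1)$. By (4),
$$|\varphi'|\le\tfrac\Delta2\,\varphi\sqrt{\log(1/\varphi)}\le\Delta/4,$$
which gives the first bound.

The same inequality shows that $\sqrt{\log(1/\varphi)}$ is $\Delta/4$-Lipschitz. If $\varphi(0)\ge1/2$, then
$$\log(1/\varphi(1))\le\big(\sqrt{\log2}+\Delta/4\big)^2\le\log4+\Delta^2/8.$$
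If $\varphi(0)<1/2$, the distance is less than $1/2$. The second bound follows in either case. □

### Proofs from Section 5

*Proof of Lemma 10.* Condition on a matrix $W$ satisfying (1). For the third matrix, condition also on layer $t-1$. In each case the matrix $M$ has independent centered columns with variance proxy at most $\kappa_{2k}$, by Lemma 6 or Lemma 3(a). So $u^TMu'$ has variance proxy $\kappa_{2k}$ for all unit vectors $u,u'$. Taking $1/4$-nets of the two spheres,
$$\Pr\big(\|M\|>\xi\sqrt N\big)\le9^{p_t+N}\exp(-C_1^2n/8)\le e^{-4n}$$
for large $C_1$. There are $6k$ matrices. □

Lemma 11 rests on the following anticoncentration estimate, proved by a standard combination of a net and a small-ball bound.

**Lemma 15.** *Let $\Psi(g)=(\Psi_1(g_1),\dots,\Psi_p(g_p))$, where the $\Psi_j$ are smooth and $0<\Psi_j'\le\lambda$. Let $U\subset\mathbb R^p$ be a subspace of dimension at most $p/4$, and let $R\ge1$ and $\gamma,\varepsilon\in(0,1)$. For $g\sim\mathcal N(0,I_p)$, the probability that all three of the following hold is at most $(2^{16}R\varepsilon/\gamma^2)^{p/4}$:*

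*(i) $\|g\|\le R\sqrt p$;*

*(ii) $\Psi_j'(g_j)\ge\gamma\lambda$ for at least $3p/4$ indices $j$;*

*(iii) $\mathrm{dist}_1(\Psi(g),U)\le\varepsilon\lambda p$.*

*Proof.* We may assume $16\varepsilon\le\gamma$, since otherwise the bound exceeds one. Under (i) and (iii), a nearest point of $U$ to $\Psi(g)$ lies within $\ell_1$ distance $2R\lambda p$ of $\Psi(0)$. By a volume argument inside $U$, the set of such points has an $\varepsilon\lambda p$-net in $\ell_1$ of size at most $(9R/\varepsilon)^{p/4}$.

Some net point $u$ then has $\|\Psi(g)-u\|_1\le2\varepsilon\lambda p$. By Markov's inequality and (ii), at least $p/2$ indices satisfy both
$$|\Psi_j(g_j)-u_j|\le8\varepsilon\lambda\quad\text{and}\quad\Psi_j'(g_j)\ge\gamma\lambda.$$
Since $\Psi_j$ is increasing, the values of $g_j$ meeting these two conditions have Lebesgue measure at most $16\varepsilon/\gamma$. Their Gaussian measure is no larger. Independence and a union bound over net points and index sets give probability at most
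$$(9R/\varepsilon)^{p/4}\,2^p\,(16\varepsilon/\gamma)^{p/2}\le(2^{16}R\varepsilon/\gamma^2)^{p/4}.\qquad\square$$

*Proof of Lemma 11.* Write $p=p_t$ and $s=s_{t-1}$, and let $A\in\{W,W^T\}$ be the matrix that produces layer $t$. The event in question is empty when $s=0$, so assume $s>0$. Let $w$ be the unit vector along $\Pi_{U_{t-1}^\perp}\bar Y_{t-1}$. Then $w\perp U_{t-1}$ and $w^T\bar Y_{t-1}=s$.

**Step 1: a fresh Gaussian vector.** Generate the runs through layer $t-1$ using matrix-vector products and independent uniform random numbers. This determines $w$. The vectors multiplied by $A$ so far belong to layers $t-3,t-5,\dots$, so they are orthogonal to $w$. Those multiplied by $A^T$ belong to layers $t-2,t-4,\dots$ and span a subspace $V\subset U_t$.

Next reveal $A(I-ww^T)$ and generate the vectors $X_t^\ell$. This is possible because $w\perp X_{t-1}^\ell$. Let $\mathcal G$ denote all the information revealed so far. It determines $U_t$ and $\Pi_VAw$. By Lemma 4 and the independence of orthogonal Gaussian components,
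$$g^\perp=\frac{\sqrt n}\beta\,\Pi_{V^\perp}Aw$$
is a standard Gaussian vector in $V^\perp$ given $\mathcal G$.

Add an auxiliary standard Gaussian vector $g^\parallel$ in $V$, independent of everything else given $V$. Then $g=g^\perp+g^\parallel$ has law $\mathcal N(0,I_p)$ given $\mathcal G$. By (2) and Markov's inequality, the event
$$\mathcal A=\{\|g^\parallel\|\le\varepsilon\sqrt p/2\}$$
has probability at least $1/2$ given $W$ and all the runs.

**Step 2: a coordinatewise approximation.** For some $\mathcal G$-measurable vectors $\phi^\ell$,
$$\theta_t^\ell=\phi^\ell+(w^TY_{t-1}^\ell)\,\frac\beta{\sqrt n}\,g^\perp.$$
Put
$$\lambda=\frac{\beta s}{\sqrt n},\qquad\vartheta^\ell=\phi^\ell+\lambda g,\qquad\Psi(g)=\frac1N\sum_\ell\sigma(\vartheta^\ell).$$
Given $\mathcal G$, the map $\Psi$ has the form required in Lemma 15. On $\mathcal E$ we have $\|g^\perp\|\le C_0\sqrt n$. So on $\mathcal E\cap\mathcal A$,
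$$\|\theta_t^\ell-\vartheta^\ell\|\le C_0\beta\,\big|w^T(Y_{t-1}^\ell-\bar Y_{t-1})\big|+\varepsilon\lambda\sqrt p/2. \tag{5}$$

On $\mathcal E$, the numbers $w^T(Y_{t-1}^\ell-\mu_{t-1}(y))$ have root mean square at most $\xi$. (They vanish if $t=1$.) Centering at $\bar Y_{t-1}$ can only reduce this quantity. Now average (5), use that $\sigma$ is 1-Lipschitz, and apply the bound on the third matrix in $\mathcal E$. This gives
$$\|\bar Y_t-\Psi(g)\|\le C_2\xi+\varepsilon\lambda\sqrt p/2,\qquad C_2=1+C_0L. \tag{6}$$

**Step 3: conditions (i) and (ii).** On $\mathcal E\cap\mathcal A$, condition (i) holds with $R=C_0\sqrt L+1$.

The quantities $s$, $\|Y_{t-1}^\ell\|$ and $\|Y_{t-1}^\ell-\bar Y_{t-1}\|$ are all at most $\sqrt{p_{t-1}}$. Together with (1), (5) and the bound on the biases, this gives $\|\vartheta^\ell\|\le C_3\sqrt p$, where $C_3$ does not depend on $\varepsilon$. At least $3p/4$ indices $j$ therefore satisfy $\frac1N\sum_\ell|\vartheta_j^\ell|\le4C_3$. For these indices, the bound $\sigma'(u)\ge e^{-|u|}/4$ and Jensen's inequality give
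$$\Psi_j'(g_j)=\frac\lambda N\sum_\ell\sigma'(\vartheta_j^\ell)\ge\frac\lambda4e^{-4C_3}.$$
So (ii) holds with $\gamma=e^{-4C_3}/4$.

**Step 4: conclusion.** Since $p\ge n/L$, we can choose $\varepsilon\le1/L$ so that the bound in Lemma 15 is at most $e^{-4n}$. Set $c_1=\varepsilon/(2\sqrt L)$. If $\mathcal E\cap\mathcal A$ holds and (iii) fails for $U=U_t$, then (6) gives
$$\frac{\mathrm{dist}_1(\bar Y_t,U_t)}{\sqrt p}\ \ge\ \frac{\varepsilon\lambda\sqrt p}2-C_2\xi\ \ge\ c_1\beta s-C_2\xi.$$
Thus the event in Lemma 11, intersected with $\mathcal A$, implies (i)–(iii). Applying Lemma 15 given $\mathcal G$, this intersection has probability at most $e^{-4n}$. Since $\mathcal A$ has conditional probability at least $1/2$, the event itself has probability at most $2e^{-4n}$. □

*Proof of Theorem 13.* Constants in this proof depend on $\beta$. Let $z\in\{-1,0,1\}^n$ have support $S$ of size $d\in[1,n/2]$. The variables $(Jz)_i$ for $i\notin S$ are independent $\mathcal N(0,\beta^2d/n)$. The probability that at least $n/4$ of them have magnitude below $\varepsilon\beta\sqrt{d/n}$ is at most $2^n\varepsilon^{n/4}$. Take $\varepsilon$ small and $C'$ large. With probability at least $1-e^{-n}$, this happens for none of the at most $3^n$ vectors $z$, and also $\|J\|\le C'$.

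Let $x,y$ differ on such a set $S$, and take $z=(x-y)/2$. At most $n/8$ indices have $\max\{|(Jx)_i|,|(Jy)_i|\}>4C'$. So at least $n/8$ indices $i\notin S$ satisfy
$$\big|\sigma(2(Jx)_i)-\sigma(2(Jy)_i)\big|\ge c'\sqrt{d/n}.$$
Under any coupling, each of these sites disagrees after one step with probability at least $(c'/n)\sqrt{d/n}$. At most two new disagreements can appear in a step. Hence at least one appears with probability at least $(c'/16)\sqrt{d/n}$.

On the other hand, the probability that either copy changes a site of $S$ is at most $2d/n$. For small $\delta$ and $d\le\delta n$, the distance therefore increases with probability at least $12d/n$. It decreases with probability at most $2d/n$, and by at most two. In this range, $2^{-d}$ does not increase in expectation. The same is true at $d=0$. For $d>\delta n$, it increases by at most $3\cdot2^{-\delta n}$.

Writing $d_t$ for the distance at time $t\ge1$, we conclude that
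$$\Pr(X_t=Y_t)\le\mathbb E\,2^{-d_t}\le2^{-n}+3t\,2^{-\delta n}\le4t\,2^{-\delta n}.\qquad\square$$
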